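# An approximate occupation times formula for elliptic diffusions in every dimension, and rates for linear functionals of the drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional diffusion is observed continuously. On a ball containing a compact window, its unknown drift is bounded and its unknown diffusion matrix is Lipschitz and elliptic. We construct weights, computable from the path, that turn time integrals into Lebesgue integrals over the window. For every $d$ and $\varepsilon>0$ the error is of order $\tau^{-1/2+\varepsilon}$, where $\tau$ is the time spent in the window. Linear functionals of the drift can therefore be estimated at this rate, without smoothness of the drift and without ergodicity. For periodic diffusions with unit diffusion matrix and $\alpha$-Hölder drift, observed up to time $T$, the spatial mean of the drift can be estimated at rate $T^{-1/2}$ if $d<4\alpha+4$. If $d>4\alpha+4$, every estimator loses at least a factor $\sqrt{\log T}$.

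## 1 Introduction

This paper concerns inference about the drift $\theta$ in the equation

$$dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

where $W$ is a $d$-dimensional Brownian motion and the path $X^T=(X_t:t\le T)$ is observed. Such data provide averages over time. The quantities of interest are often averages over space, such as the mean drift in a region, a Fourier coefficient, or the profile of the drift in one coordinate.

For $d=1$ the two kinds of average are linked by local time. If $l_T$ is the Lebesgue density of the occupation measure, then

$$\int_0^T \frac{f(X_t)}{l_T(X_t)}\,dt=\int f(x)\,dx \tag{1.2}$$

for every integrable $f$ that vanishes where $l_T$ does. This requires no knowledge of $\theta$ and no smoothness. Local time is what allows Van der Meulen et al. (2006), Panzar and Van Zanten (2009) and Van Waaij and Van Zanten (2016) to pass from the random Hellinger distance to a fixed norm in their results on posterior contraction. Panzar and Van Zanten also raise the question of inference on a fixed window, with a misspecified prior and smoothness conditions on that window only.

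For $d\ge2$ there is no local time, and the available substitutes require smoothness that grows with $d$; see Dalalyan and Reiß (2007), Nickl and Ray (2020) and Giordano and Ray (2022). For linear functionals of a periodic drift, Nickl and Ray obtain the rate $T^{-1/2}$ when $d\le3$ and the drift is sufficiently smooth. Giordano and Ray (2025) treat reversible diffusions in any dimension, with smoothness above $d$ for their Gaussian priors. For Markov chains, Azaïs et al. (2018) estimate Lebesgue integrals by dividing by a kernel estimate of the invariant density, at rates that depend on smoothness and dimension.

With independent data this dependence is unavoidable. In the closely related missing data problem, let the regression function and the sampling weight have smoothness $\alpha$ and $\beta$. The parametric rate then requires $\alpha+\beta\ge d/2$, and below that threshold the best exponent tends to zero as $d$ grows (Robins et al. (2009, 2017)).

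We show that diffusions behave differently. Formula (1.2) has an approximate version in every dimension, with an error exponent arbitrarily close to $1/2$. It needs only a bounded drift and a Lipschitz, elliptic diffusion matrix near the window, and neither has to be known. As a consequence, for ergodic diffusions, Gaussian priors combined with a reweighted likelihood contract around the projection of the drift on their support, even when they are misspecified. In the periodic model with $\sigma=I$ we also locate the point at which the exact parametric rate is lost, namely $d=4\alpha+4$.

The weights do not come from an estimate of the invariant density, which in high dimension cannot be resolved at the scales that matter. Instead, they correct the sampling bias at a point using small loops that the path makes during the same passage near that point. The construction combines an approximate form of regeneration, in the spirit of Nummelin (1978), with polynomial bias correction, as in Robins et al. (2017). The use of returns to learn an environment from one trajectory appears, in a qualitative form, in Adelman and Enriquez (2004). The new step is to carry this out across many scales at a cost that is an arbitrarily small power of the observation time.

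The weights are signed and the constants are very large, so the result describes what is possible and is not a practical algorithm. We do not determine the exact minimax order when $d\ge4\alpha+4$.

Section 2 states the assumptions and results. Section 3 contains the construction, and the proofs are completed in Section 4.

## 2 Main results

### 2.1 Model assumptions

Let $X$ be a weak solution of (1.1), defined for all $t\ge0$, with an arbitrary initial law. The state space is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Let $U$ be an open ball, of radius less than $\pi$ on the torus, and let the window $J\subset U$ be compact.

Put $a=\sigma\sigma^\top$. We assume that $\theta$ is measurable and that, for a known constant $B$ and all $x,y\in U$,

$$|\theta(x)|\le B,\qquad B^{-1}I\le a(x)\le BI,\qquad \|a(x)-a(y)\|\le B|x-y|. \tag{2.1}$$

Nothing further is assumed outside $U$. The function $a$ is unknown, but while the path is in $U$ the values $a(X_t)$ can be read from the quadratic variation. The role of the sample size is played by

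$$\tau_T=\int_0^T1_J(X_t)\,dt .$$

Functions on $J$ are extended by zero, and $\|\cdot\|_p$ refers to Lebesgue measure.

### 2.2 The occupation times formula

**Theorem 2.1.** *Let $d\ge1$ and $\varepsilon\in(0,1)$. For every $T>0$ there are weights $(w_t:t\le T)$, determined by $X^T$ and $(d,B,U,J,\varepsilon)$, with the following property. For all coefficients satisfying (2.1) and all square integrable $f:J\to\mathbb R$ and $\phi:J\to\mathbb R^d$,*

$$\mathbb E\Big[\tau_T^{1-\varepsilon}\Big(\int_0^Tw_tf(X_t)\,dt-\int_Jf\,dx\Big)^2\Big]\le C\|f\|_2^2, \tag{2.2}$$

$$\mathbb E\Big[\tau_T^{1-\varepsilon}\Big(\int_0^Tw_t\,\phi(X_t)\cdot dX_t-\int_J\phi\cdot\theta\,dx\Big)^2\Big]\le C\|\phi\|_2^2. \tag{2.3}$$

*The constant $C$ depends only on $(d,B,U,J,\varepsilon)$.*

The process $w$ is a finite linear combination of bounded predictable processes, with coefficients that depend on $X^T$. The stochastic integral in (2.3) is the same combination of Itô integrals. We denote it by $\hat\theta_T(\phi)$.

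The weights do not depend on $f$, so (2.2) applies to a field that is measured only along the path. We call $X$ ergodic on $J$ if $\tau_T/T$ converges in probability to a positive constant. In that case both errors are $O_P(T^{-(1-\varepsilon)/2})$, however slowly the process mixes.

### 2.3 Contraction rates

Let $\Pi$ be a centered Gaussian prior on $L^2(J;\mathbb R^d)$, with covariance eigenfunctions $\phi_i$ and positive eigenvalues $\lambda_i$. Its support need not contain $\theta1_J$. Let $\theta^*$ be the orthogonal projection of $\theta1_J$ on the support.

Fix $\varepsilon<1/2$ and put $\nu=T^{1-2\varepsilon}$. We update $\Pi$ with the reweighted likelihood $\phi\mapsto\exp(\nu\hat\theta_T(\phi)-\nu\|\phi\|_2^2/2)$. Explicitly, under the resulting pseudo-posterior $\tilde\Pi(\cdot\mid X^T)$ the coefficients are independent, with laws

$$N\Big(\frac{\nu\lambda_i\hat\theta_T(\phi_i)}{1+\nu\lambda_i},\ \frac{\lambda_i}{1+\nu\lambda_i}\Big).$$

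**Corollary 2.2.** *Assume (2.1) and that $X$ is ergodic on $J$. If $\Pi(\|\phi-\theta^*\|_2<\delta_T)\ge e^{-\nu\delta_T^2}$, then for every $M_T\to\infty$,*

$$\tilde\Pi\big(\|\phi-\theta^*\|_2>M_T\delta_T\mid X^T\big)\xrightarrow{P}0 .$$

For example, let $J=[0,1]^d$ and let $\Pi$ be the law of $x\mapsto S_{x_1}e_1$. Here $e_1$ is the first unit vector and $S$ is the modified Riemann–Liouville process with parameter $\alpha$ used by Panzar and Van Zanten (2009). The target is then the profile

$$x_1\mapsto\int\theta_1(x)\,dx_2\cdots dx_d$$

of the first component of the drift. If this profile belongs to $C^\alpha[0,1]$, the prior mass of a $\delta$-ball around it is at least $\exp(-C\delta^{-1/\alpha})$, by Theorem 4.3 of Van der Vaart and Van Zanten (2008). The rate is therefore $T^{-(1-2\varepsilon)\alpha/(1+2\alpha)}$. Up to $\varepsilon$ this is the one-dimensional rate, although $d$ is arbitrary and the drift itself is merely bounded.

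### 2.4 The exact parametric rate

Consider now the torus with $\sigma=I$ and a fixed starting point. Let $\Theta_\alpha=\{\theta:\|\theta\|_{C^\alpha}\le B\}$, where $C^0$ carries the supremum norm. Let $\Psi(\theta)$ be the mean of $\theta_1$ over $\mathbb T^d$.

Covering the torus by finitely many windows, we see from Theorem 2.1 that $\Psi$ can be estimated at rate $T^{-1/2+\varepsilon}$ for all $d$ and $\alpha$. In general $\varepsilon$ cannot be removed.

**Theorem 2.3.**

*(i) If $\alpha>0$ and $d<4\alpha+4$, there are estimators $\hat\Psi_T$ with $\hat\Psi_T-\Psi(\theta)=O_P(T^{-1/2})$, uniformly over $\Theta_\alpha$.*

*(ii) If $\alpha\ge0$ and $d>4\alpha+4$, there is $c>0$ such that for all large $T$,*

$$\inf_{\hat\Psi}\sup_{\theta\in\Theta_\alpha}P_\theta\Big(|\hat\Psi-\Psi(\theta)|\ge c\sqrt{\frac{\log T}{T}}\Big)\ge\frac14 .$$

## 3 Some general results on weighted transition operators

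Extend $\theta$ from $U$ by zero, and extend $a$ by composing it with the projection onto $\bar U$. Then (2.1) holds on $\mathbb R^d$. In this section $\mathbb E_x$, $P_t$ and $p_t$ refer to the diffusion with these extended coefficients.

Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. We use the classical parametrix estimate (Friedman (1964), Chapter 1; Portenko (1990) for bounded measurable drift): for $t\le1$,

$$|p_t(x,y)-\varphi_{ta(x)}(y-x)|\le C\sqrt t\;t^{-d/2}e^{-c|x-y|^2/t}, \tag{3.1}$$

with constants depending only on $d$ and $B$.

Fix an integer $n\ge d\vee2$. For large $N$, put

$$\Lambda=\lceil N^{1/n^5}\rceil,\qquad L=n^5,\qquad r_j=N^{-1/n}\Lambda^{-j}.$$

Up to the end of Section 4.2, implicit constants may depend on $d,B,U,J$ and $n$, but not on $N$. In particular the number of levels $L$ is a constant. We have

$$r_0^n=1/N,\qquad r_L\le1/N,\qquad \Lambda^{dn^3}\lesssim1/r_0, \tag{3.2}$$

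and $e^{-c\Lambda^2}$ is smaller than every power of $1/N$.

A cube of level $j$ is a half-open cube of the grid $r_j\mathbb Z^d$. For a cube $Q$, we write $kQ$ for the concentric cube with $k$ times the side length.

### 3.1 Observable operators and approximate regeneration

An operator is *observable* if it is given in the form

$$\mathcal Af(x)=\sum_i\mathbb E_x[\Omega_if(X_{t_i})].$$

Here the sum is finite, the *durations* $t_i$ are deterministic, and each *weight* $\Omega_i$ is a known bounded function of $(X_s,a(X_s))_{s\le t_i}$. The *cost* of the operator is $\sum_i\sup|\Omega_i|$. It bounds the norm on $L^\infty$, even when the kernel is replaced by its absolute value.

By the Markov property, products of observable operators are observable, and costs are submultiplicative. Sums are observable too, as are integrals of families with common durations. A function appearing in a product of operators acts by multiplication.

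**Lemma 3.1.** *For each cube $Q$ of level $j\le L$ there is an observable operator $R$, of cost $O(r_j^d)$ and duration $nr_j^2$, whose kernel is*

$$K(x,y)=u(x)v(y)\big(1+O(1/N)\big).$$

*The functions $u$ and $v$ equal $1+O(r_j)$ on $3Q$ and vanish elsewhere.*

*Proof.* Write $r=r_j$ and $y_i=X_{ir^2}$, and take the weight

$$|3Q|^{1-n}\prod_{i=0}^n1_{3Q}(y_i)\prod_{i=0}^{n-1}\varphi_{r^2a(y_i)}(y_{i+1}-y_i)^{-1}.$$

It is $O(r^d)$. By (3.1), the ratio $k(x,y)=p_{r^2}(x,y)/\varphi_{r^2a(x)}(y-x)$ equals $1+O(r)$ on $3Q\times3Q$. The kernel $K$ is the $n$-fold composition of $k$ with respect to the uniform distribution on $3Q$, so $K=1+O(r)$ there.

Every $2\times2$ minor of $k$ is $O(r)$. By the Cauchy–Binet formula, every $2\times2$ minor of $K$ is $O(r^n)=O(1/N)$. With $o$ the center of $Q$, take $u(x)=K(x,o)/K(o,o)$ and $v(y)=K(o,y)$. $\square$

Thus $R$ forgets the starting point almost exactly. The price is the presence of the unknown factors $u$ and $v$.

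### 3.2 Transfer between scales

Fix nested cubes $Q_0\supset\dots\supset Q_L$ of levels $0,\dots,L$. Let $R_j,K_j,u_j,v_j$ be the objects that Lemma 3.1 attaches to $Q_j$. Define

$$b_j=\frac1{|Q_{j+1}|}\int_{Q_{j+1}}v_ju_{j+1},\qquad b=b_0\cdots b_{L-1}=1+O(r_0).$$

The number $b$ will be the sampling bias of $Q_L$. We now express it through quantities that can be produced by loops.

For $z\in\mathbb R^d$ put

$$\gamma_{j,z}(x)=\varphi_{r_{j+1}^2a(x)}(z-x),\qquad g_j(z)=\langle v_j,\gamma_{j,z}\rangle .$$

The functions $g_j$ are bounded. Multiplication by $\gamma_{j,z}$ is observable, because it involves $a$ only at the current position. Define

$$F_j=\int\gamma_{j,z}R_j\gamma_{j,z}\,dz,\qquad D_j=1_{3Q_j}P_{2r_{j+1}^2}1_{3Q_j}-F_j,\qquad S_j=\sum_{k=0}^{n-1}D_j^k .$$

The kernel of $F_j$ is $K_j(x,y)\varphi_{r_{j+1}^2(a(x)+a(y))}(y-x)$. Hence $F_j$ is observable with cost $O(\Lambda^d)$, and $S_j$ is observable with cost $O(\Lambda^{d(n-1)})$. By (2.1), (3.1) and Lemma 3.1,

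$$|D_j(x,y)|\lesssim r_j\,r_{j+1}^{-d}\,e^{-c|x-y|^2/r_{j+1}^2}. \tag{3.3}$$

For $j<L$, $z'\in4Q_{j+1}$ and $z\in4Q_j$, define

$$H_j(z',z)=b_j\big\langle v_{j+1}\gamma_{j+1,z'},\,S_j(\gamma_{j,z}u_j)\big\rangle,$$

$$H_j^0(z',z)=\int_{3Q_{j+1}}\varphi_{r_{j+2}^2\bar a}(z'-y)\,\varphi_{r_{j+1}^2\bar a}(z-y)\,dy ,$$

where $\bar a$ is the value of $a$ at any chosen point of $Q_0$. We regard these as kernels of operators from $L^\infty(4Q_j)$ to $L^\infty(4Q_{j+1})$. The kernel $H_j^0$ is known once $\bar a$ is.

The factors $b_j,u_j,v_{j+1}$ are $1+O(r_0)$ on their supports, and $\|a-\bar a\|\lesssim r_0$ on $3Q_0$. By (3.3), $S_j$ differs from the identity by a kernel of absolute mass $O(r_0)$. It follows that

$$\|H_j^0\|\lesssim1,\qquad\|H_j-H_j^0\|\lesssim r_0,\qquad|H_j(z',z)|+H_j^0(z',z)\lesssim r_{j+1}^{-d}. \tag{3.4}$$

**Lemma 3.2.** *With $z_L$ the center of $Q_L$,*

$$b=(H_{L-1}\cdots H_0g_0)(z_L)+O(1/N).$$

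*Proof.* Put $e=1-1_{3Q_j}P_{2r_{j+1}^2}(1_{3Q_j})$. Then $F_j1=(I-D_j)1-e$, so

$$S_jF_j1=1-D_j^n1-S_je .$$

By (3.3), $D_j^n1=O(1/N)$. We have $0\le e\le1$, and $e\lesssim e^{-c\Lambda^2}$ on $\frac52Q_j$. The Gaussian decay in (3.3) therefore gives $S_je=O(1/N)$ on $2Q_j$.

By Lemma 3.1,

$$F_j1=u_j\int_{4Q_j}\gamma_{j,z}\,g_j(z)\,dz+O(1/N),$$

since $z\notin4Q_j$ contributes only $O(e^{-c\Lambda^2})$. Combining these facts, we obtain

$$1=\int_{4Q_j}S_j(\gamma_{j,z}u_j)\,g_j(z)\,dz+O(1/N)\qquad\text{on }2Q_j .$$

Integrate this identity against $b_jv_{j+1}\gamma_{j+1,z'}$, which has bounded mass and is supported in $3Q_{j+1}\subset2Q_j$. The result is

$$b_jg_{j+1}=H_jg_j+O(1/N).$$

Iterating and using (3.4) gives $bg_L=H_{L-1}\cdots H_0g_0+O(1/N)$. Finally $g_L(z_L)=1+O(r_L+e^{-c\Lambda^2})=1+O(1/N)$. $\square$

### 3.3 An observable operator with a flat kernel

The next proposition reduces the bias at all scales to the single function $g_0$. That function lives at the coarsest scale and will be easy to estimate.

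**Proposition 3.3.** *Let $Q_0$ be a cube of level $0$, and let $g$ be a known function on $4Q_0$ with $\|g\|_\infty\lesssim1$. There is an observable operator $\mathcal A[g]$ of cost $O(r_0^{d-1})$ such that, for all $x\in Q_0$, integrable $f$ and $\lambda=1+O(r_0)$,*

$$\Big|\mathcal A[g]f(x)-\frac{u_0(x)}{\lambda}\int_{Q_0}f\Big|\lesssim\Big(r_1^{-d}\int_{4Q_0}|g-\lambda g_0|+\frac1{Nr_0}\Big)\int_{Q_0}|f| .$$

*Its weights vanish unless the path ends in $Q_0$. It has $O(1)$ durations, which are independent of $g$ and lie in $[r_0^2,Cr_0^2]$.*

*Proof.* We first fix a cube $Q_L\subset Q_0$, and with it the whole nested sequence. We take $\bar a=a(x)$, which is observed at the start of the path.

*Step 1: descents and loops.* The operators

$$\mathcal D_j=R_j\frac{1_{Q_{j+1}}}{|Q_j|}\quad(j<L),\qquad\mathcal D_L=R_L\frac{1_{Q_L}}{|Q_L|}$$

have cost $O(1)$. For $j<L$ define the loop

$$\mathcal L_j(z',z)=R_j\frac{1_{Q_{j+1}}}{|Q_{j+1}|}\,R_{j+1}\,\gamma_{j+1,z'}\,S_j\,\gamma_{j,z}.$$

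Multiplying the costs of its factors, we find

$$\sup_{z'}\int_{4Q_j}\operatorname{cost}\mathcal L_j(z',z)\,dz\lesssim\Lambda^{d(n+2)}. \tag{3.5}$$

A tilde will indicate that each displayed factor $R_k$ has been replaced by the rank-one operator $f\mapsto u_k\langle v_k,f\rangle$. The operators $S_j$ are left unchanged. Then, exactly,

$$\tilde{\mathcal D}_ju_{j+1}=\Lambda^{-d}b_ju_j,\qquad\tilde{\mathcal L}_j(z',z)u_j=H_j(z',z)u_j,$$

and

$$\tilde{\mathcal D}_0\cdots\tilde{\mathcal D}_Lf=u_0\,\frac b{|Q_0|}\int_{Q_L}v_Lf. \tag{3.6}$$

The range of $\tilde{\mathcal D}_j$ is spanned by $u_j$. So inserting $\tilde{\mathcal L}_j(z',z)$ immediately to the left of $\tilde{\mathcal D}_j$ multiplies (3.6) by the number $H_j(z',z)$. This can be done repeatedly, and at several levels.

*Step 2: a polynomial approximation of $1/b$.* Substitute $H_j=H_j^0+(H_j-H_j^0)$ in $(H_{L-1}\cdots H_0g)(z_L)$ and expand. Let $M(g)$ be the sum of the terms with fewer than $n$ factors $H_j-H_j^0$. The map $M$ is linear. By (3.4) and Lemma 3.2,

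$$M(g_0)=b+O(1/N),\qquad|M(h)|\lesssim\min\big(\|h\|_\infty,\ r_1^{-d}\|h\|_1\big).$$

The polynomial $\Phi(s)=\sum_{k<n}(1-s)^k$ is Lipschitz on bounded sets, and $s\Phi(s)=1-(1-s)^n$. Since $\lambda b=1+O(r_0)$, it follows that

$$\big|b\,\Phi(M(g))-\lambda^{-1}\big|\lesssim r_1^{-d}\|g-\lambda g_0\|_1+1/N. \tag{3.7}$$

*Step 3: realizing the polynomial.* Expanding the differences again, we write $M(g)$ as a combination of $O(1)$ integrals

$$\int\prod_{j<L}H_j^\sharp(z_{j+1},z_j)\,g(z_0)\,dz_0\cdots dz_{L-1},$$

with known bounded coefficients. Each $H_j^\sharp$ is either $H_j$ or $H_j^0$, and at most $n-1$ of them are $H_j$. Thus $\Phi(M(g))$ is a combination of products of at most $n-1$ such integrals.

In each product, represent every unknown factor $H_j(z',z)$ by inserting a loop $\mathcal L_j(z',z)$ into $\mathcal D_0\cdots\mathcal D_L$. Keep $H_j^0$ and $g$ as known coefficients, and carry out the integrations and the sum. Call the resulting observable operator $\mathcal A_{Q_L}$. By Step 1,

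$$\tilde{\mathcal A}_{Q_L}f(x)=u_0(x)\,\frac{b\,\Phi(M(g))}{|Q_0|}\int_{Q_L}v_Lf. \tag{3.8}$$

Each term contains at most $(n-1)^2$ loops. This number does not grow with the number of levels. Integrating successively over $z_0,z_1,\dots$ and using (3.4), (3.5) and (3.2), we obtain

$$\operatorname{cost}\mathcal A_{Q_L}\lesssim\Lambda^{d(n+2)(n-1)^2}\lesssim1/r_0 .$$

*Step 4: removing the tildes and summing.* In each term, removing the tildes changes $O(1)$ nonnegative kernels by factors $1+O(1/N)$. For $j<L$ the kernel of $\mathcal D_j$ has mass $O(\Lambda^{-d})$, and $\mathcal D_L|f|\lesssim|Q_L|^{-1}\int_{Q_L}|f|$. Bounding the loops by their costs gives

$$|(\mathcal A_{Q_L}-\tilde{\mathcal A}_{Q_L})f(x)|\lesssim\frac1{Nr_0|Q_0|}\int_{Q_L}|f|. \tag{3.9}$$

Now put $\mathcal A[g]=|Q_0|\sum_{Q_L\subset Q_0}\mathcal A_{Q_L}$. The asserted inequality follows from (3.7)–(3.9) and $v_L=1+O(1/N)$.

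The summands share the same $O(1)$ durations. The weights of $\mathcal A_{Q_L}$ vanish unless the path ends in $Q_L$, so for each duration at most one summand is nonzero on a given path. Hence the cost of $\mathcal A[g]$ is $O(|Q_0|/r_0)$. $\square$

## 4 Proofs of the main results

### 4.1 An auxiliary result

**Lemma 4.1.** *Let $I$ be a progressive $\{0,1\}$-valued process with $\int_0^\infty I_s\,ds\le\ell$. Let $Y$ be a measurable process with $Y_s$ measurable for $\mathcal F_{s+1}$, and suppose that $\mathbb E(Y_s^2\mid\mathcal F_s)\le V$ on $\{I_s=1\}$. Then*

$$\mathbb E\Big(\frac1\ell\int_0^\infty I_s\big(Y_s-\mathbb E(Y_s\mid\mathcal F_s)\big)\,ds\Big)^2\le\frac{2V}\ell .$$

*Proof.* Denote the integrand by $Z_s$. If $|s-t|>1$ then $\mathbb EZ_sZ_t=0$. Otherwise $\mathbb EZ_sZ_t\le(\mathbb EZ_s^2+\mathbb EZ_t^2)/2$. Moreover $\int\mathbb EZ_s^2\,ds\le V\ell$. This proves the bound on finite intervals, and Fatou's lemma extends it to $[0,\infty)$. $\square$

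### 4.2 Proof of Theorem 2.1

Choose $n\ge2(d+3)/\varepsilon$. We first construct weights for a fixed large $N$. Put

$$\ell=Nr_0^{d+1},\qquad\delta=r_0^{-1}\ell^{-1/2},\qquad\text{so that}\quad\delta^2\le N^{-1+\varepsilon/2}.$$

Let $\mathcal Q$ be the family of level $0$ cubes that meet $J$. They lie in a fixed compact set $J'\subset U$.

*Localization.* By uniqueness for the stopped martingale problem (Stroock and Varadhan (1979)), from any stopping time at which it is in $U$ the process $X$ evolves as the diffusion of Section 3 until it leaves $U$.

We multiply all weights by the indicator that the path stays in $U$ for their duration. Started in $J'$, the probability of leaving $U$ within time $Cr_0^2$ is $O(e^{-c/r_0^2})$. By the Cauchy–Schwarz inequality, this changes the conditional means below by less than their stated errors.

*Every cube is visited.* Let $\tau^Q_t$ be the time spent in $Q$ up to time $t$, and let

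$$\mathcal E=\{\tau^Q_{(T-1)\vee0}\ge2\ell+1\text{ for all }Q\in\mathcal Q\}.$$

By (3.1) and the usual chaining argument, the transition density killed outside $U$ is bounded below on $J'\times J'$ for times in $[1/2,1]$.

Let $\varsigma_1$ be the first time in $J$, and $\varsigma_{k+1}$ the first time in $J$ at or after $\varsigma_k+1$. Let $Y_k$ be the time spent in $Q$ during $[\varsigma_k,\varsigma_k+1]$, with $Y_k=1$ if $\varsigma_k=\infty$. Then $0\le Y_k\le1$, and $Y_k$ has conditional mean at least $cr_0^d$ given the past.

On $\{\tau_T\ge N\}$ we have $\varsigma_k+2\le T$ for $k\le N-2$. Since $\ell=o(Nr_0^d)$, Azuma's inequality gives

$$\mathbb P(\mathcal E^c,\ \tau_T\ge N)\lesssim r_0^{-d}e^{-cNr_0^{2d}}\lesssim1/N. \tag{4.1}$$

We write $|||Z|||$ for the $L^2(\mathbb P)$-norm of $Z1_{\mathcal E}$.

*The pilot estimate.* Fix $Q=Q_0\in\mathcal Q$ and define

$$I^0_s=1\{X_s\in Q,\ \tau_s^Q<\ell\},\qquad I_s=1\{X_s\in Q,\ \ell+1\le\tau^Q_s<2\ell+1\},$$

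$$\lambda=\frac1\ell\int I_s^0u_0(X_s)\,ds,\qquad\lambda'=\frac1\ell\int I_su_0(X_s)\,ds .$$

Each of $\lambda,\lambda'$ equals $1+O(r_0)$ once the corresponding phase has been completed, and in particular on $\mathcal E$.

Let $Y_s(z)$ be the weight of $R_0\gamma_{0,z}$, evaluated on the path from time $s$. It is $O(\Lambda^d)$. When $X_s\in Q$, its conditional mean is $u_0(X_s)g_0(z)+O(1/N)$.

Let $\hat g(z)$ be $\ell^{-1}\int I_s^0Y_s(z)\,ds$, truncated in absolute value at a known constant exceeding $2\|g_0\|_\infty$. Lemma 4.1 gives $|||\hat g(z)-\lambda g_0(z)|||\lesssim\Lambda^d\ell^{-1/2}$. By Minkowski's inequality,

$$\Big|\Big|\Big|\,r_1^{-d}\int_{4Q}|\hat g-\lambda g_0|\,\Big|\Big|\Big|\lesssim\Lambda^{2d}\ell^{-1/2}\lesssim\delta. \tag{4.2}$$

The two phases are at least one unit of time apart. Hence $\hat g$ and $\lambda$ are $\mathcal F_s$-measurable on $\{I_s=1\}$.

*The weights.* Let $t_i$ be the durations of $\mathcal A[\hat g]$, and let $\Omega_{i,s}$ be its weights evaluated on the path from time $s$. With $I_s=0$ for $s\le0$, the process

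$$w_t^Q=\frac1\ell\sum_iI_{t-t_i}\,\Omega_{i,t-t_i}$$

is bounded and predictable. On $\mathcal E$ it vanishes after time $T$. Moreover

$$\int w_t^Qf(X_t)\,dt=\frac1\ell\int I_s\sum_i\Omega_{i,s}f(X_{s+t_i})\,ds .$$

We have $|\Omega_{i,s}|\lesssim r_0^{d-1}$ and $p_{t_i}\lesssim r_0^{-d}$. So on $\{I_s=1\}$,

$$\mathbb E\big(\Omega_{i,s}^2f(X_{s+t_i})^2\mid\mathcal F_s\big)\lesssim r_0^{-2}|Q|\,\|f1_Q\|_2^2. \tag{4.3}$$

Apply Lemma 4.1 with (4.3) to the fluctuations, and Proposition 3.3 with (4.2) to the conditional means. This gives

$$\Big|\Big|\Big|\int w_t^Qf(X_t)\,dt-\frac{\lambda'}{\lambda}\int_Qf\,\Big|\Big|\Big|\lesssim\delta|Q|^{1/2}\|f1_Q\|_2. \tag{4.4}$$

By the Itô isometry and (4.3), we also have

$$\Big|\Big|\Big|\int w_t^Q\,\phi(X_t)\cdot\sigma(X_t)\,dW_t\,\Big|\Big|\Big|\lesssim\delta|Q|^{1/2}\|\phi1_Q\|_2. \tag{4.5}$$

The remaining unknown factor $\lambda'/\lambda$ is estimated by

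$$c_Q=\max\Big(\frac12,\ \frac1{|Q|}\int w_t^Q\,dt\Big).$$

Taking $f=1_Q$ in (4.4) shows that $|||c_Q-\lambda'/\lambda|||\lesssim\delta$. Define

$$w^{(N)}=1_{\mathcal E}\sum_{Q\in\mathcal Q}w^Q/c_Q .$$

Let $\Delta_N$ be the error in (2.2) for these weights. Summing over $Q$ and using the Cauchy–Schwarz inequality, we get $|||\Delta_N|||\lesssim\delta\|f\|_2$. Off $\mathcal E$ we have $\Delta_N=-\int f$. So by (4.1),

$$\mathbb E\big[\Delta_N^2;\ \tau_T\ge N\big]\lesssim N^{-1+\varepsilon/2}\|f\|_2^2. \tag{4.6}$$

The error in (2.3) satisfies the same bound, with $\phi$ in place of $f$. This follows from (4.4) with $f=\phi\cdot\theta$, together with (4.5).

Finally let $w=w^{(N)}$, where $N$ is the largest power of $2$ not exceeding $\tau_T$. If $\tau_T$ is below a sufficiently large constant, let $w=0$. By (4.6), the left side of (2.2) is at most a multiple of

$$\Big(1+\sum_{N=2^k}N^{1-\varepsilon}N^{-1+\varepsilon/2}\Big)\|f\|_2^2\lesssim\|f\|_2^2 .$$

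The same argument gives (2.3). $\square$

### 4.3 Proof of Corollary 2.2

Put $\vartheta_i=\int_J\phi_i\cdot\theta$, and let $C$ be the constant of Theorem 2.1. The event $G=\{\tau_T^{1-\varepsilon}\ge C\nu\}$ has probability tending to one, and $\mathbb E[(\hat\theta_T(\phi_i)-\vartheta_i)^2;G]\le1/\nu$. Therefore

$$\mathbb E\Big[\int\|\phi-\theta^*\|_2^2\,\tilde\Pi(d\phi\mid X^T);\,G\Big]\le\sum_i\frac{2\vartheta_i^2+3\lambda_i}{1+\nu\lambda_i}.$$

On the other hand, by the prior mass condition,

$$\sum_i\Big(\log(1+\nu\lambda_i)+\frac{\nu\vartheta_i^2}{1+\nu\lambda_i}\Big)=-2\log\int e^{-\nu\|\phi-\theta^*\|_2^2/2}\,\Pi(d\phi)\le3\nu\delta_T^2 .$$

Since $s/(1+s)\le\log(1+s)$, the first display is at most $9\delta_T^2$. Markov's inequality completes the proof. $\square$

### 4.4 Proof of Theorem 2.3(i)

From now on, Lebesgue measure on $\mathbb T^d$ is normalized and $\Delta^{-1}$ annihilates constants. Let $A=2\Delta^{-1}\operatorname{div}$. Its symbol is

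$$\mathsf a(k)=-2ik/|k|^2,\qquad\mathsf a(0)=0 .$$

The operator $A$ is bounded on $L^2$ and on $L^\infty$. The invariant density satisfies

$$\mu=1+A(\theta\mu). \tag{4.7}$$

We use a second-order estimator, following Bickel and Ritov (1988) and Robins et al. (2017). Decreasing $\alpha$ slightly, we may assume that it is not an integer.

*Preliminaries.* Uniformly over $\Theta_\alpha$, the density $p_1$ is bounded away from zero and infinity. Hence so is $\mu$, and the process mixes exponentially fast. Put $j=\theta\mu$. Elliptic regularity in (4.7) bounds $\mu$ in $C^{\alpha+1}$ and $j$ in $C^\alpha$. The functional is $\Psi=\int j_1/(1+Aj)$.

Take three blocks of length $T/4$, each preceded by a gap of length $T/12$. Up to a vanishing error in total variation, they are independent and stationary. For block $i$, let $Z_i(f)=(4/T)\int f(X_t)\cdot dX_t$, regarded as a random distribution. Its mean is $j$, and for every $p<\infty$,

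$$\operatorname{var}Z_i(f)\lesssim\frac{\|f\|_2^2}T,\qquad\|Z_i(f)-\mathbb EZ_i(f)\|_{L^p(\mathbb P)}\lesssim\frac{\|f\|_2}{\sqrt T}+\frac{\|f\|_\infty}T. \tag{4.8}$$

The first bound follows from the Itô isometry and mixing. For the second, solve the Poisson equation for $f\cdot\theta$. This expresses $T(Z_i(f)-\mathbb EZ_i(f))$ as $\int F(X_t)\cdot dW_t+O(\|f\|_\infty)$, where $\|F\|_2\lesssim\|f\|_2$ and $\|F\|_\infty\lesssim\|f\|_\infty$. Then apply the Burkholder inequality and Kac's moment bound, using

$$\sup_x\mathbb E_x\int_0^T|F(X_t)|^2\,dt\lesssim\|f\|_\infty^2+T\|f\|_2^2 .$$

*The pilot estimate.* Let $\pi_M$ be a smooth Fourier cutoff that equals one for $|k|\le M$ and zero for $|k|\ge2M$. Take $M=T^{1/(2\alpha+d)}$ and put

$$\tilde j=\pi_MZ_1,\qquad\tilde\mu=1+A\tilde j,\qquad e=j-\tilde j .$$

Use (4.8) with large $p$, together with Bernstein's inequalities for trigonometric polynomials. For any $\kappa>0$, with probability tending to one,

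$$\|e\|_\infty\le T^\kappa M^{-\alpha},\qquad\|Ae\|_\infty\le T^\kappa(M^{-\alpha-1}+T^{-1/2}),\qquad\|\tilde j\|_{C^\alpha}\le T^\kappa .$$

We take $\kappa$ small and condition on a first block that satisfies these bounds.

*Bias.* Let $\mathcal Th=h_1/\tilde\mu-\tilde j_1Ah/\tilde\mu^2$. Then $j_1/\mu-\tilde j_1/\tilde\mu=(\tilde\mu/\mu)\,\mathcal Te$. Consequently

$$\Psi=\int\frac{\tilde j_1}{\tilde\mu}+\int\mathcal Te\Big(1-\frac{Ae}{\tilde\mu}\Big)+O\big(\|e\|_\infty\|Ae\|_\infty^2\big).$$

The remainder is $o(T^{-1/2})$, because $d<4\alpha+4$ is equivalent to $(3\alpha+2)/(2\alpha+d)>1/2$.

The same condition allows us to choose $K=T^q$ with

$$q>\max\Big(\frac1{4\alpha+2},\frac1{2\alpha+d}\Big),\qquad q(d-2)<1 .$$

Then $(I-\pi_K)Ae=(I-\pi_K)\mu$. Replacing $Ae$ by $\pi_KAe$ inside the large parentheses therefore changes the integral by at most

$$CK^{-2\alpha-1}\|\mathcal Te/\tilde\mu\|_{C^\alpha}\|\mu\|_{C^{\alpha+1}}=o(T^{-1/2}).$$

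By independence of the blocks, the estimator

$$\hat\Psi_T=\int\frac{\tilde j_1}{\tilde\mu}+\int\mathcal T(Z_2-\tilde j)\Big(1-\frac{\pi_KA(Z_3-\tilde j)}{\tilde\mu}\Big)$$

has conditional bias $o(T^{-1/2})$. We set it to zero if $\tilde\mu$ is not positive.

*Variance.* The operators $\mathcal T$ and $A$ are bounded on $L^2$. Conditioning on the third block and using (4.8), we bound the variance by a multiple of

$$\frac1T\Big(1+\mathbb E\|\pi_KA(Z_3-j)\|_2^2\Big)\lesssim\frac1T\Big(1+\frac1T\sum_{0<|k|\le2K}|k|^{-2}\Big)\lesssim\frac1T .\qquad\square$$

### 4.5 Proof of Theorem 2.3(ii)

An oscillating drift with mean zero can produce a net flux. We hide a constant drift by cancelling it with such a flux, spread over a logarithmic number of scales.

*The alternatives.* Since $d>4\alpha+4$, we can choose

$$\frac1{d-2}<q<\frac1{4\alpha+2}.$$

Put $K=T^q$ and $\rho^2=KT^{-1/2}$. Then $\rho K^\alpha$ and $TK^{2-d}$ are negative powers of $T$. Let $\kappa>0$ be small. We write $x\preceq y$ if $x\le T^{C\kappa}y$ for large $T$, with $C$ independent of $\kappa$.

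Sums below run over $k\in\mathbb Z^d$ with $K\le|k|\le KT^\kappa$ and $k_2\ne0$. For a small constant $c_0$, and with $e_1,e_2$ the first two unit vectors, define

$$\xi(x)=\sum_ks_kZ_kv_ke^{ik\cdot x},\qquad s_k^2=\frac{c_0|k|^{1-d}}{\sqrt{T\log T}},\qquad v_k=e_1+i\operatorname{sign}(k_2)e_2 .$$

The $Z_k$ are standard complex Gaussian variables, independent except that $Z_{-k}=\bar Z_k$. Dot products are bilinear. The vector

$$m=\mathbb E(\xi A\xi)=\sum_ks_k^2\,\bar v_k\,(\mathsf a(k)\cdot v_k)$$

satisfies $|m|\preceq T^{-1/2}$ and

$$m_1=\sum_k\frac{2s_k^2|k_2|}{|k|^2}\asymp c_0\kappa\sqrt{\frac{\log T}T}. \tag{4.9}$$

Since $d\ge3$, we have $\sum_{|l|\le|k|}|l|^{1-d}(1\vee|k+l|)^{-2}\lesssim|k|^{-1}$. Hence

$$\Sigma:=\sum_{k,l}\frac{s_k^2s_l^2}{(1\vee|k+l|)^2}\lesssim\frac{c_0^2}T. \tag{4.10}$$

The pointwise variance of $\xi$ is $O(T^\kappa\rho^2)$. So the convex event $G=\{\|\xi\|_\infty\le T^\kappa\rho\}$ fails with probability smaller than every power of $1/T$.

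Let $\theta=\xi-m$, with $\xi$ conditioned on $G$. By Bernstein's inequality $\|\theta\|_{C^\alpha}\preceq\rho K^\alpha$, so $\theta\in\Theta_\alpha$ for large $T$. Also $\Psi(\theta)=-m_1$.

Let $\bar P$ be the corresponding mixture of the laws $P_\theta$ of $X^T$. By (4.9) and Le Cam's two-point argument, it suffices to show that $\chi^2(\bar P,P_0)\le1$ for large $T$.

*Reduction to an eigenvalue.* Let $\theta'=\xi'-m$ be an independent copy of $\theta$. Put $\beta=\theta+\theta'$ and $V=\theta\cdot\theta'$. By Girsanov's theorem,

$$1+\chi^2(\bar P,P_0)=\mathbb E_{\theta,\theta'}\,\mathbb E_\beta\exp\int_0^TV(X_t)\,dt .$$

We have $\|\beta\|_\infty\preceq\rho$ and $\|V\|_\infty\preceq\rho^2$. So the equation

$$\psi=-2\Delta^{-1}\big(V+\beta\cdot\nabla\psi+\tfrac12|\nabla\psi|^2\big)$$

has a solution with $\|\nabla\psi\|_\infty\preceq\rho^2$, by contraction in $L^\infty$ for $\nabla\psi$. This solution is smooth, and

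$$\tfrac12\Delta\psi+\beta\cdot\nabla\psi+\tfrac12|\nabla\psi|^2+V=\lambda,\qquad\lambda=\int\big(V+\beta\cdot\nabla\psi+\tfrac12|\nabla\psi|^2\big). \tag{4.11}$$

Itô's formula gives $\mathbb E_\beta\exp\int_0^TV(X_t)\,dt\le e^{T\lambda+o(1)}$.

The fixed point equation is also a contraction in the $L^2$-norm of $\nabla\psi$. It follows that $\|\nabla\psi\|_2\lesssim\|\nabla\Delta^{-1}V\|_2$. It also follows that $\nabla\psi$ and $\lambda$ are Lipschitz functions of $(\xi,\xi')\in G\times G$ for the $L^2$-norm, with constants $\preceq\rho$. As a function of the underlying standard Gaussian variables, $T\lambda$ therefore has Lipschitz constant

$$\preceq T\rho\max_ks_k\preceq(TK^{2-d})^{1/2},$$

which tends to zero for small $\kappa$.

For a standard Gaussian measure conditioned on a convex set, $\log\mathbb Ee^F\le\mathbb EF+\operatorname{Lip}(F)^2/2$. This is a consequence of the logarithmic Sobolev inequality (Bakry et al. (2014)). Thus

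$$\log\big(1+\chi^2(\bar P,P_0)\big)\le T\,\mathbb E\lambda+o(1). \tag{4.12}$$

*The mean of the eigenvalue.* Put $\mathcal Bh=A(\beta h)$. This operator has norm $\preceq\rho$ on both $L^2$ and $L^\infty$. By (4.7), the invariant density of the drift $\beta$ is $\sum_{i\ge0}\mathcal B^i1$, which is at most $2$. Integrating (4.11) against it gives

$$\lambda\le\int V(1+\mathcal B1+\mathcal B^21)+T^{C\kappa}\rho^3\|\mathcal B^21\|_2+C\|\nabla\Delta^{-1}V\|_2^2. \tag{4.13}$$

Without the conditioning on $G\times G$, the right side has a second moment that is polynomially bounded in $T$. We may therefore compute its mean without the conditioning, at an error $o(1/T)$.

With $\zeta=\xi+\xi'$, we have

$$V=\xi\cdot\xi'-m\cdot\zeta+|m|^2,\qquad\mathcal B1=A\zeta,\qquad\mathcal B^21=A(\zeta A\zeta)-2A(mA\zeta).$$

Wick's formula gives

$$\mathbb E\|\nabla\Delta^{-1}V\|_2^2\lesssim\Sigma+o(1/T),\qquad\mathbb E\|\mathcal B^21\|_2^2\preceq\frac1{TK^2}.$$

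The mean of the middle term in (4.13) is thus $\preceq\rho/T$, which is $o(1/T)$.

For the first term,

$$\mathbb E\int V=|m|^2,\qquad\mathbb E\int V\mathcal B1=-2|m|^2,$$

$$\mathbb E\int V\mathcal B^21=2\sum_{k,l}s_k^2s_l^2(\bar v_k\cdot\bar v_l)(\mathsf a(k+l)\cdot v_k)(\mathsf a(l)\cdot v_l)+o(1/T).$$

Each of these three terms is of order $(\log T)/T$, so we need them to cancel. Let $\omega_{kl}$ equal $1$, $\frac12$ or $0$ according as $|k|$ is larger than, equal to or smaller than $|l|$. By symmetry,

$$|m|^2=2\sum_{k,l}\omega_{kl}\,s_k^2s_l^2(\bar v_k\cdot\bar v_l)(\mathsf a(k)\cdot v_k)(\mathsf a(l)\cdot v_l).$$

Treating separately the cases $|k|\ge2|l|$, $|l|\ge2|k|$ and $|k|/2<|l|<2|k|$, we find

$$|\mathsf a(k+l)-\omega_{kl}\mathsf a(k)|\,|\mathsf a(l)|\lesssim(1\vee|k+l|)^{-2}.$$

The three terms therefore add up to $O(\Sigma)+o(1/T)$.

By (4.10), (4.12) and (4.13), we conclude that $\log(1+\chi^2(\bar P,P_0))\le Cc_0^2+o(1)$. Choosing $c_0$ small completes the proof. $\square$
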